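# One Rival per Forgotten Period: Memoryless Honest Mechanisms with Dynamic Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a planner loses when her payment rules use only current reports while the agents remember whether they have won. In each period $t=0,\dots,T$, one unit goes to the highest report, and agents are to leave at prescribed thresholds. Preferences are independent copies of an exogenous Markov process. Its transition densities are smooth and positive and satisfy a monotone likelihood ratio condition and a richness condition, as in a truncated Gaussian autoregression. For implementation with arbitrarily small incentive error, we find two exact thresholds. When $n_t\ge2$ agents remain, an agent's payment must combine the reports of $\min(t,n_t-1)$ rivals, and that many suffice. The budget can be balanced in that period if and only if $n_t\ge t+2$. When $n_t\le t+1$, anonymous and exactly Bayesian incentive compatible payments must have the Groves form. An example shows that the incentive error in our constructions cannot in general be set to zero.

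## I. Introduction

Repeated allocation among privately informed agents is a basic problem in economics and in multi-agent systems. Zhang and Zhu [1] model it with a central planner (CP) whose allocation and payment rules depend only on current reports, and with a population that shrinks as agents stop. Their agents do not see each other's reports, but they update their beliefs from their own allocations. The agents therefore have a memory that the rules lack, and one payment rule must be incentive compatible under every belief that the past can produce.

This letter asks how far the current reports of an agent's rivals can replace the forgotten past. For single-unit allocation with identically distributed, exogenous preferences satisfying Assumptions 1 and 2 below, and with arbitrarily small incentive error, the answer is one rival per forgotten period. Balancing the budget takes exactly one more agent, who acts as a counterparty. Since time increases and the population decreases, budget balance is never regained once it is lost.

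Budget balance is attained by the expected externality mechanism in static problems [2] and by the balanced team mechanism in dynamic ones [3]. The latter works for any two or more agents, but it uses past reports. Characterizations of Groves payments assume dominant-strategy or ex post incentive compatibility (see [4] and, for dynamic problems, [5], [6]). So does the two-agent impossibility result for history-independent rules in [7]. We assume only Bayesian incentive compatibility.

Robustness to a rich set of beliefs is known to force ex post conditions (e.g., [8], [9]). Closest to our setting, Ollár and Penta [10] characterize incentive compatible transfers when types have identical but unknown distributions. In those works the set of beliefs is a primitive. Here the mechanism generates it, and we determine exactly when it becomes rich enough to prevent budget balance. Our main step computes, for these beliefs, an approximate version of Halmos's degree of a functional [11], which is the number of observations needed to estimate it without bias.

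We use the following specialization of the model in [1]. No result of [1] is used.

**Information structure.** There are $n\ge2$ agents and periods $t=0,\dots,T$, with $T\ge1$. The set $I_t$ of agents present in period $t$ is public, and $n_t=|I_t|$. Agent $i$ (he) privately observes his preference $x_{i,t}\in[0,1]$, which is his value for that period's unit. He also observes his own allocations. As in [1], he does not learn from payments; Proposition 3 relaxes this. His payoff is the sum of the values and payments he receives.

**Memoryless rules.** Each agent present sends a message $m_i=(r_i,c_i)$. Here $r_i\in[0,1]$ is a report, and $c_i=1$ or $0$ means continue or stop. Everyone stops at $T$. For a vector $y$ of rivals' reports, let $M(y)$ be its largest entry, with $M(\emptyset)=0$. Agent $i$ receives the unit if and only if $r_i>M(r_{-i})$.

A *mechanism* is a family of bounded Borel functions $p^I_{i,t}(m_i,r_{-i})$, giving the amount that the CP (she) pays to $i$ when $I_t=I$. In the notation of [1], this is $\rho$ when $c_i=1$ and $\gamma+\beta$ when $c_i=0$. We impose no participation constraint.

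**Preference dynamics.** The preferences are independent copies of a Markov process with initial density $f_0$ and transition densities $f_t(y|x)$, $1\le t\le T$. These do not depend on allocations. Two assumptions hold throughout.

**Assumption 1.** All $f_t$ are positive and $C^1$ on their closed domains. For $t\ge1$ and $x'>x$, the ratio $f_t(y|x')/f_t(y|x)$ is strictly increasing in $y$.

**Assumption 2.** For $t\ge1$ and every nondegenerate interval $J\subset[0,1]$, both $\{f_t(y|\cdot):y\in J\}$ and $\{f_t(\cdot|x):x\in J\}$ have dense linear span in $C[0,1]$.

The conditions on $f_t$ hold if $f_t(y|x)=a(x)b(y)e^{\kappa xy}$, with $\kappa>0$ and $a,b$ positive and $C^1$. Indeed, a measure on $[0,1]$ whose Laplace transform vanishes on an interval is zero. This covers Gaussian autoregressions with positive coefficient, truncated to $[0,1]$.

**Conventions.** We write $\langle h,\mu\rangle=\int h\,d\mu$ and identify densities with measures. The constants $0<\underline f\le\bar f$ bound all the $f_t$. Set
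$$K_th(x)=\int h(y)f_t(y|x)\,dy,\qquad K_t^*q(y)=\int f_t(y|x)q(x)\,dx .$$
Table I lists the recurring notation.

*Table I: Summary of notation*

| Symbol | Meaning |
|---|---|
| $d=n_t-1$ | number of rivals |
| $\epsilon_t$ | stopping threshold |
| $v(x,y)=-M(y)\mathbf 1\{M(y)<x\}$ | second-price payment |
| $\bar p(x,y)$ | payment under honest messages |
| $S^I_t$ | sum of the honest payments |
| $Q_{t,r}$ | belief about one rival after winning with reports $r$ |

## II. Decision-Making Model

Fix arbitrary thresholds $\epsilon_0,\dots,\epsilon_{T-1}\in[0,1)$, and let $\epsilon_T=1$. The *honest* message at preference $x$ in period $t$ is $(x,\mathbf 1\{x>\epsilon_t\})$. We call $[0,\epsilon_t]$ and $(\epsilon_t,1]$ the two *sides*.

A state $(t,I)$ is *reachable* if $I_t=I$ has positive probability under honest play. We write $\bar p^I_{i,t}(x,y)$ for the payment to $i$ when his preference is $x$, his rivals' preferences are $y$, and all messages are honest. Indices are dropped when clear.

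### A. Records and Beliefs

Suppose that the rivals of $i$ are honest. His *record* in period $t$ consists of his past messages, his past allocations, and $I_0,\dots,I_t$. It defines an event for the rivals' preference paths, and it is *feasible* if that event has positive probability. Under any strategy, his record is almost surely feasible.

His *belief* $\mu$ is the law of the current preferences of his $d$ remaining rivals, conditional on that event. It does not depend on his own preferences, and it has a density bounded by $\bar f^d$.

Let $R_t=\prod_{s<t}(\epsilon_s,1]$. For $r\in R_t$, define
$$q_0=f_0,\qquad q_{s+1}=K^*_{s+1}(\mathbf 1_{(\epsilon_s,r_s]}q_s),\qquad Z_s=\int q_s,\qquad Q_{s,r}=q_s/Z_s .$$
Note that $q_s$ depends only on $r_0,\dots,r_{s-1}$, and that $Q_{s,r}\ge\underline f$.

At a reachable state, for each $r\in R_t$, there is a feasible record in which $i$ reported $r_0,\dots,r_{t-1}$ and always won. Its event is a product over rivals, so this *winning record* has belief
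$$\mu=Q_{t,r}^{\otimes d}. \tag{1}$$

### B. Honest Implementability

**Definition 1.** Let $\delta\in[0,1]$. A mechanism is *$\delta$-honest* if, against honest rivals, after every feasible record and at every current preference, no continuation strategy gains more than $\delta$ over honesty. It is *honest* if it is $0$-honest.

The deviations include arbitrary combinations of misreporting and stopping. The case $\delta=0$ is the honesty elicitation constraint of [1], where the relaxation $\delta>0$ is also suggested. The usual envelope argument gives a necessary condition.

**Lemma 1.** In a $\delta$-honest mechanism, let $\mu$ be the belief at a feasible record with $d\ge1$. If $a<b$ lie on the same side, then
$$\big|\langle(\bar p-v)(b,\cdot)-(\bar p-v)(a,\cdot),\mu\rangle\big|\le3\sqrt\delta .$$

*Proof.* See Appendix A.

### C. Threshold Rule

Any thresholds can be implemented by a second-price auction together with a continuation fee. As in Kruse and Strack [12], the fee makes the threshold preference indifferent.

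Put $W_T^*=0$ and $V_T^*(x,y)=(x-M(y))^+$. For $t<T$, put
$$W_t^*(x,y)=\mathbb E[V^*_{t+1}(x',y')\mid x,y],$$
$$V_t^*(x,y)=(x-M(y))^++\big(W_t^*(x,y)-W_t^*(\epsilon_t,y)\big)^+ .$$
Here $x'$ is the agent's next preference, and $y'$ lists the next preferences of the rivals with $y_j>\epsilon_t$. The *reference mechanism* is
$$p_t^*((r,c),y)=v(r,y)-c\,W_t^*(\epsilon_t,y). \tag{2}$$

**Proposition 1.** In the reference mechanism, honesty is optimal against honest rivals, even for an agent who sees their past and current preferences.

*Proof.* See Appendix B.

### D. CP's Problem

The reference payment uses every rival's report and does not balance the budget. The CP would like to improve on both features.

**Definition 2.** The *order* of $\bar p^I_{i,t}$ is the least $k$ such that it is a finite sum of bounded Borel functions, each depending on $x$ and on at most $k$ coordinates of $y$. A mechanism is *balanced at $(t,I)$* if
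$$S_t^I(\mathbf x):=\sum_{i\in I}\bar p^I_{i,t}(x_i,\mathbf x_{-i})=0\quad\text{for all }\mathbf x\in[0,1]^I .$$

A payment that ignores the rivals' reports has order $0$. The CP's problem is to find the least order, and the states in which balance is possible, subject to $\delta$-honesty for arbitrarily small $\delta>0$.

## III. Characterizing Memoryless Honesty

Three lemmas describe the beliefs that $t$ periods generate. The first says that $t$ rivals can stand in for any larger number, at all records at once.

**Lemma 2.** Let $d\ge\max(t,1)$, let $h$ be bounded and Borel on $[0,1]^d$, and let $\eta>0$. There is a bounded Borel $g$ on $[0,1]^t$ such that
$$\Big|\int\big(h(y)-g(y_1,\dots,y_t)\big)\,\mu(dy)\Big|\le\eta$$
for the belief $\mu$ at every feasible period-$t$ record with $d$ rivals.

*Proof.* See Appendix C.

In the induction behind this lemma, one rival with a high preference accounts for the agent's last report. The other $t-1$, with low preferences, account for his earlier reports. With fewer rivals, even the probability of winning cannot be estimated.

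**Lemma 3.** Let $d,t\ge1$ and $k=\min(t,d)-1$. There is a finite signed measure $\nu$ on $R_t$ such that $\int\langle g,Q_{t,r}^{\otimes k}\rangle\,\nu(dr)=0$ for every bounded Borel $g$, while
$$\Gamma(a):=\int\Big(\int_0^aQ_{t,r}\Big)^d\nu(dr)\ne0\quad\text{for all }a\in(0,1).$$

*Proof.* See Appendix D.

Once the number of past periods reaches the number of rivals, the winning records generate a dense family of product measures.

**Lemma 4.** Let $1\le d\le t$. There is a dense linear subspace $\mathcal D\subset L^1[0,1]$, consisting of continuous functions, such that each $D\in\mathcal D$ satisfies
$$D^{\otimes d}=\int_{R_t}Q_{t,r}^{\otimes d}\,\nu(dr)$$
for some finite signed measure $\nu$.

*Proof.* See Appendix E.

The next two theorems solve the CP's problem.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

1. For every $\delta\in(0,1]$, there is a $\delta$-honest mechanism in which each $p^I_{i,t}$ depends only on $m_i$ and the reports of $\min(t,|I|-1)$ designated rivals.
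2. There is $\delta_0>0$ such that, in every $\delta_0$-honest mechanism and at every reachable $(t,I)$, each $\bar p^I_{i,t}$ has order at least $\min(t,|I|-1)$.

*Proof.* See Appendix F.

**Theorem 2.** Under Assumptions 1 and 2, the following hold.

1. For every $\delta\in(0,1]$, there is a $\delta$-honest mechanism that is balanced at every $(t,I)$ with $|I|\ge t+2$.
2. There are $\delta_0,c_0>0$ such that, in every $\delta_0$-honest mechanism and at every reachable $(t,I)$ with $2\le|I|\le t+1$,
$$\inf_{a\in\mathbb R}\int_{[0,1]^I}|S_t^I(\mathbf x)-a|\,d\mathbf x\ge c_0 .$$

*Proof.* See Appendix G.

The constants $\delta_0$ and $c_0$ depend only on $n$, $T$, the densities and the thresholds. Large payments therefore do not overcome the lower bounds.

Neither does carrying a surplus between periods. Given the past, earlier payments are constant, and the last preferences have a density bounded below. So, for small $\delta$, payments cannot sum to zero over the horizon almost surely if some $(T,I)$ with $2\le|I|\le T+1$ is reachable. If $\epsilon_s=0$ for all $s<T$, so that almost surely nobody leaves early, balance over the horizon is attainable for every $\delta>0$ exactly when $n\ge T+2$.

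Under exact honesty, we can identify the payments in small populations. Call a mechanism *anonymous* if each payment depends only on $t$, the agent's own message, and the multiset of his rivals' reports. Let $W(x,y)$ be his expected payoff from period $t+1$ onward if current preferences are $(x,y)$, he continues, and all other play is honest. Set $W=0$ when $t=T$.

**Theorem 3.** Under Assumptions 1 and 2, consider an honest anonymous mechanism and a reachable $(t,I)$ with $2\le|I|\le t+1$. There is a function $h$ such that, for every $x$ and almost every $y$,
$$\bar p(x,y)=v(x,y)-\mathbf 1\{x>\epsilon_t\}\,W(\epsilon_t,y)+h(y).$$

*Proof.* See Appendix H.

This is the Groves form: a second price, a fee as in (2), and a term that the agent cannot affect. It follows here from Bayesian constraints under a single known prior.

### A. Relaxations of the Model

The positive parts of Theorems 1 and 2 need $\delta>0$.

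**Proposition 2.** Let $T=1$, $\epsilon_0=0$, $f_0(x)=x+\frac12$, and $f_1(y|x)=e^{xy}/\int_0^1e^{xu}du$. Consider any $n\ge2$ and the period-$1$ state with all agents present. Every honest mechanism has payments of order $n-1$ there and is not balanced there. Moreover, $\delta$-honest mechanisms that are balanced there cannot have uniformly bounded payments as $\delta\to0$.

*Proof.* See Appendix I.

Two other restrictions can be weakened.

**Proposition 3.**

1. Suppose that each agent observes his own payment after each period. Theorems 1 and 2 remain true if the CP may add zero-mean noise, independent of preferences and reports, to the payments. The noise used sums to zero whenever $n_t\ge2$.
2. Suppose that winners have different transition densities from losers, as under learning-by-doing. If Assumptions 1 and 2 hold for the losers' densities, then Theorems 1(2), 2(2) and 3 remain true at $t=T$.

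*Proof.* See Appendix J.

## IV. Conclusion

For single-unit allocation under Assumptions 1 and 2, a memoryless planner who tolerates an arbitrarily small incentive error can replace each forgotten period by one rival's report, and can do no better. Among two or more agents, she can balance the budget exactly while $n_t\ge t+2$. Afterwards, exact honesty forces anonymous payments into the Groves form. Our constructions give no quantitative bound on the size of the payments. The corresponding thresholds for heterogeneous agents, for several units, and under learning-by-doing remain open.

## Appendix

### A. Proof of Lemma 1

Let $G(z)=\mu(M\le z)$ and $\Pi(x)=\langle\bar p(x,\cdot),\mu\rangle$. Take $z<z'$ on the same side. An agent with either preference can send the honest message of the other and be honest afterwards. This changes neither his stopping decision nor any later preference, message or payment. Hence
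$$z\,(G(z')-G(z))-\delta\le\Pi(z)-\Pi(z')\le z'(G(z')-G(z))+\delta .$$
The quantity $\langle v(z,\cdot)-v(z',\cdot),\mu\rangle=\int_z^{z'}u\,dG(u)$ obeys the same bounds with $\delta=0$.

Split $[a,b]$ into $N$ equal parts and sum. The expression in the lemma is at most $1/N+N\delta$. Take $N=\lceil\delta^{-1/2}\rceil$, or let $N\to\infty$ if $\delta=0$. ∎

### B. Proof of Proposition 1

Assumption 1 implies first-order stochastic dominance. By backward induction, $W_t^*$ and $V_t^*$ are therefore nondecreasing in $x$.

Suppose that $V^*_{t+1}$ is the informed agent's optimal value and is attained by honesty. Then the message $(r,c)$ in period $t$ yields
$$(x-M(y))\mathbf 1\{r>M(y)\}+c\,\big(W_t^*(x,y)-W_t^*(\epsilon_t,y)\big).$$
The honest message maximizes both terms and gives $V^*_t(x,y)$. At $t=T$ only the first term is present, which starts the induction. ∎

### C. Proof of Lemma 2

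For $t=0$ there is only one belief, and a constant $g$ works. For $t\ge1$, we first approximate on winning records, in a norm strong enough to control all other records.

Let $\Delta_s=(r_s-\epsilon_s)\,\partial/\partial r_s$, and let $\Delta_A=\prod_{s\in A}\Delta_s$ for $A\subset\{0,\dots,t-1\}$. Let $\mathcal B_t$ be the space of functions $e$ on $R_t$ for which all $\Delta_Ae$ exist and are continuous and bounded. Put
$$\|e\|_t=\sum_A\sup|\Delta_Ae| .$$
By the Leibniz rule, $\mathcal B_t$ is a Banach algebra, and $\mathcal B_0=\mathbb R$. If $e\in\mathcal B_t$ and $\inf e>0$, then $1/e$ is a limit in $\mathcal B_t$ of polynomials in $e$. To see this, approximate $1/u$ by polynomials in the $C^t$ norm on an interval containing the range of $e$.

Let $\mathcal A_t^l$ be the closure in $\mathcal B_t$ of the functions $r\mapsto\langle g,Q_{t,r}^{\otimes l}\rangle$, with $g$ bounded and Borel. Step 1 shows that these functions belong to $\mathcal B_t$. The spaces $\mathcal A_t^l$ increase with $l$.

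For $t\ge1$, abbreviate
$$r=(r',u),\quad\epsilon=\epsilon_{t-1},\quad Q=Q_{t-1,r'},\quad z_u=\int_\epsilon^uQ,\quad P=\mathbf 1_{(\epsilon,u]}Q/z_u .$$
Thus $Q_{t,r}=K_t^*P$.

**Step 1: a norm bound.** We claim that $y\mapsto Q_{t,\cdot}(y)$ is continuous from $[0,1]$ to $\mathcal B_t$. We also claim that, for $t\ge1$ and continuous $H$,
$$\|\langle H,P^{\otimes l}\rangle\|_t\le C_{t,l}\sup_{[\epsilon,1]^l}|H| . \tag{3}$$

The first claim is clear for $t=0$. Assume it for $t-1$. The function $\langle H,P^{\otimes l}\rangle$ is the average of $HQ^{\otimes l}$ over the cube $(\epsilon,u]^l$, divided by the average of $Q^{\otimes l}$.

Applying $\Delta_{t-1}$ to a cube average gives the sum of the averages over the $l$ upper faces, minus $l$ times the cube average. The other operators $\Delta_s$ act only on $Q$. So the numerator has norm at most a constant times $\sup|H|$. The denominator lies in $\mathcal B_t$ and is at least $\underline f^{\,l}$. This proves (3).

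The first claim for $t$ follows from (3), since $Q_{t,r}(y)=\langle f_t(y|\cdot),P\rangle$.

**Step 2: localization.** Let $t\ge1$, and let $J\subset(0,1)$ be a nonempty open interval. The closure of $K_t(C_c(J))$ in $C[0,1]$ contains $f_t(y|\cdot)$ for every $y\in J$. By Assumption 2, it is all of $C[0,1]$. Taking tensor products shows that $K_t^{\otimes l}(C_c(J^l))$ is dense in $C([0,1]^l)$.

Now $\langle g,Q_{t,r}^{\otimes l}\rangle=\langle K_t^{\otimes l}g,P^{\otimes l}\rangle$, and $K_t^{\otimes l}g$ is continuous for every bounded Borel $g$. Hence (3) gives two facts.

- (a) $\langle H,P^{\otimes l}\rangle\in\mathcal A_t^l$ for every continuous $H$.
- (b) The functions $\langle g,Q_{t,r}^{\otimes l}\rangle$ with $g\in C_c(J^l)$ are dense in $\mathcal A_t^l$.

**Step 3: $\mathcal A_t^d=\mathcal A_t^t$ for all $d\ge t$.** This is trivial for $t=0$. Assume it for $t-1$. Then $\mathcal A:=\mathcal A_{t-1}^{t-1}$ contains $\langle g,Q^{\otimes l}\rangle$ for all $g$ and $l$. It is therefore a closed subalgebra of $\mathcal B_{t-1}$ containing the constants. In particular, it contains $1/z_u$ for each fixed $u>\epsilon$.

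It suffices to show that $\Phi=\langle H,P^{\otimes d}\rangle$ lies in $\mathcal A_t^t$ for every continuous symmetric $H$. Subtract the constant $H(\epsilon,\dots,\epsilon)$ and approximate using (3). We may then assume that $H$ vanishes on $[\epsilon,x_0]^d$ for some $x_0\in(\epsilon,1)$.

Differentiation gives $\partial_u(z_u^t\Phi)=b_uQ(u)$, where
$$b_u=d\,z_u^{t-d}\int_{(\epsilon,u]^{d-1}}H(u,\cdot)\,Q^{\otimes(d-1)}-(d-t)\,z_u^{t-d-1}\int_{(\epsilon,u]^d}H\,Q^{\otimes d}.$$
As a function of $r'$, each $b_u$ belongs to $\mathcal A$. The map $u\mapsto b_u$ vanishes for $u\le x_0$ and is continuous by Step 1. Thus $\Phi=\mathcal Tb$, where
$$(\mathcal Tb)(r',u)=z_u^{-t}\int_\epsilon^ub_x(r')\,Q(x)\,dx .$$

For any continuous map $b$ into $\mathcal B_{t-1}$ that vanishes for $x\le x_0$, we have
$$\|\mathcal Tb\|_t\le C\sup_x\|b_x\|_{t-1},$$
with $C$ independent of $b$. This holds because $z_u/(u-\epsilon)$ is invertible in $\mathcal B_t$ and the integral vanishes for $u\le x_0$.

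Interpolate $b$ piecewise linearly in $x$, and apply (b) at level $t-1$ with $J=(\epsilon,x_0)$. This approximates $b$, uniformly in $x$, by finite sums of terms
$$\alpha(x)\,\langle g,Q^{\otimes(t-1)}\rangle .$$
Here $\alpha$ is continuous and vanishes on $[0,x_0]$, and $g\in C_c((\epsilon,x_0)^{t-1})$. When $t=1$, $g$ is a constant.

The operator $\mathcal T$ maps such a term to
$$z_u^{-t}\Big(\int_\epsilon^u\alpha Q\Big)\langle g,Q^{\otimes(t-1)}\rangle=\langle\alpha\otimes g,P^{\otimes t}\rangle .$$
Indeed, both sides vanish for $u\le x_0$, and for $u>x_0$ truncation at $u$ does not affect $g$. The right side lies in $\mathcal A_t^t$ by (a). Hence $\Phi\in\mathcal A_t^t$.

**Step 4: all records.** Put $\varphi(y)=h(y)-g(y_1,\dots,y_t)$ and $e(r)=\langle\varphi,Q_{t,r}^{\otimes d}\rangle$. By Step 3, we can choose $g$ to make $\|e\|_t$ arbitrarily small.

Let $Y_s\in[0,1]^d$ list $d$ independent preference processes, and let $M_s=M(Y_s)$. Let $E$ be the event that all $d$ processes exceed $\epsilon_s$ in every period $s<t$. For $r\in R_t$,
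$$\mathbb E\big[\varphi(Y_t);\,E,\ M_s\le r_s\text{ for all }s<t\big]=Z_t^d\,e(r). \tag{4}$$

Let $\pi=\prod_{s<t}(r_s-\epsilon_s)$. Since $Z_t=\prod_{s<t}\int_{\epsilon_s}^{r_s}Q_{s,r}$, Step 1 gives $Z_t/\pi\in\mathcal B_t$. The mixed derivative of (4) in all $t$ coordinates is
$$\pi^{d-1}\prod_{s<t}(d+\Delta_s)\big[(Z_t/\pi)^de\big].$$
Its absolute value is at most $C\pi^{d-1}\|e\|_t$.

The path $(Y_0,\dots,Y_{t-1})$ has density at least $\underline f^{\,dt}$. So the density of $(M_s)_{s<t}$ on $E$ is at least $\underline f^{\,dt}d^t\pi^{d-1}$. Dividing, we obtain
$$\big|\mathbb E[\varphi(Y_t)\mid E,M_0,\dots,M_{t-1}]\big|\le C'\|e\|_t\quad\text{a.s.}, \tag{5}$$
with $C'$ independent of $g$.

Finally, take any feasible record and condition on the paths of the rivals who have left. About the $d$ remaining rivals, the record then says only that $E$ occurred and that $(M_s)_{s<t}$ lies in a certain box. Hence $\langle\varphi,\mu\rangle$ is an average of the conditional expectations in (5). Choose $g$ with $C'\|e\|_t\le\eta$. ∎

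### D. Proof of Lemma 3

Put $j=k+1$ and fix $r_s=1$ for $s<t-j$. Below, $s$ ranges over $t-j,\dots,t-1$.

Let $w_s^x$ be the period-$t$ sub-probability density of a preference that starts at $x$ in period $s$ and lies in $(\epsilon_l,r_l]$ for $s<l<t$. Then
$$q_t=\int_{\epsilon_s}^{r_s}w_s^x\,q_s(x)\,dx . \tag{6}$$

Set $w_s=w_s^{r_s}$ and $L_s=q_s(r_s)^{-1}\partial/\partial r_s$. We have $L_sq_t=w_s$, and $w_s$ does not depend on $r_0,\dots,r_{s-1}$. Let $\mathcal L=L_{t-j}\cdots L_{t-1}$, with $L_{t-1}$ applied first. On a function of $q_t$, this operator gives the $j$th derivative in the directions $w_{t-j},\dots,w_{t-1}$. Since $j>k$,
$$\mathcal L\langle g,q_t^{\otimes k}\rangle=0 . \tag{7}$$

Fix $a\in(0,1)$. Write $U=\int_0^aq_t$, $Z=Z_t$, $\theta=U/Z$, and $F(U,Z)=Z^k(U/Z)^d$. Also write $\alpha_s=\int_0^aw_s$ and $\zeta_s=\int_0^1w_s$.

The $k$th partial derivatives of $F$ are homogeneous of degree zero. By Euler's identity, the $j$th derivative of $F$ vanishes whenever one of its directions is $(\theta,1)$. Decompose each direction as
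$$(\alpha_s,\zeta_s)=\zeta_s(\theta,1)+(\alpha_s-\theta\zeta_s)(1,0).$$
This gives
$$\mathcal LF=\frac{d!}{(d-j)!}\,\frac{\theta^{d-j}}{Z}\prod_s(\alpha_s-\theta\zeta_s). \tag{8}$$

Assumption 1 says that the ordered $2\times2$ minors of each transition kernel are positive. A minor of the composition of two kernels over an interval is the integral, over ordered pairs in that interval, of the product of their minors. This is the basic composition formula [13]. Hence $w_s^x$ has strictly increasing likelihood ratios, and $\int_0^aw_s^x/\int_0^1w_s^x$ is strictly decreasing in $x$.

By (6), $\theta$ is a weighted average of this ratio over $x\in(\epsilon_s,r_s]$. Therefore $\theta>\alpha_s/\zeta_s$, and (8) has the strict sign $(-1)^j$ everywhere.

Choose nonzero functions $\chi_s\ge0$ in $C_c^1((\epsilon_s,1))$, and set
$$\omega(r)=\prod_s\Big(-\frac{\partial}{\partial r_s}\frac{\chi_s(r_s)}{q_s(r_s)}\Big),\qquad\nu=Z_t^k\,\omega\,dr_{t-j}\cdots dr_{t-1}.$$
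The $s$th factor of $\omega$ depends only on $r_0,\dots,r_s$. Let $\Psi$ be either $\langle g,q_t^{\otimes k}\rangle$ or $F(U,Z)$. Integration by parts in increasing order of $s$ gives
$$\int(\mathcal L\Psi)\prod_s\chi_s\,dr=\int\Psi\,\omega\,dr=\int Z_t^{-k}\Psi\,d\nu .$$
The two claims now follow from (7) and (8). ∎

### E. Proof of Lemma 4

Start from any $D_{t-d}\in C^1[0,1]$, and define $D_{s+1}=K_{s+1}^*(\mathbf 1_{(\epsilon_s,1]}D_s)$. Let $\mathcal D$ be the space of the resulting functions $D_t$.

Each step is a bounded operator on $L^1$ with dense range. Indeed, a bounded $h$ annihilating the range has $K_{s+1}h=0$ on $(\epsilon_s,1]$, so $h=0$ a.e. by Assumption 2. Hence $\mathcal D$ is dense.

We show by induction on $l=0,\dots,d$ that, with $s=t-d+l$,
$$D_s^{\otimes l}=\int_{R_s}Q_{s,r}^{\otimes l}\,\nu_l(dr)$$
for a finite signed measure $\nu_l$. For $l=0$, take a point mass.

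For the inductive step, put $\psi_r=D_s/Q_{s,r}$. These functions are bounded in $C^1$, uniformly in $r$. Let $\kappa_r$ be the measure on $(\epsilon_s,1]$ with density $-\psi_r'$ and an atom of mass $\psi_r(1)$ at $1$. Its total variation is uniformly bounded, and $\kappa_r([x,1])=\psi_r(x)$.

For $y\in(\epsilon_s,1]^{l+1}$, we have
$$
\begin{aligned}
\iint\prod_{i=1}^{l+1}\mathbf 1\{y_i\le u\}Q_{s,r}(y_i)\,\kappa_r(du)\,\nu_l(dr)
&=\int\psi_r(M(y))\prod_{i=1}^{l+1}Q_{s,r}(y_i)\,\nu_l(dr)\\
&=\prod_{i=1}^{l+1}D_s(y_i).
\end{aligned}
$$
In the last equality, $\psi_r$ converts the factor at a largest coordinate into $D_s$. The induction hypothesis applies to the other $l$ factors.

Now apply $K^*_{s+1}$ in each coordinate. We have $K^*_{s+1}(\mathbf 1_{(\epsilon_s,u]}Q_{s,r})=z\,Q_{s+1,(r,u)}$, where $z=\int_{\epsilon_s}^uQ_{s,r}\le1$. The claim for $l+1$ follows with $\nu_{l+1}=z^{l+1}\kappa_r(du)\nu_l(dr)$. ∎

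### F. Proof of Theorem 1

*Part (1).* Consider a target payment $v(r,y)-c\,w(y)$, with $w$ bounded and Borel, in a state with $d\ge\max(t,1)$. Every belief satisfies
$$|\langle v(r,\cdot)-v(r',\cdot),\mu\rangle|\le d\bar f^d|r-r'| .$$
Round $r$ to a fine finite grid, and apply Lemma 2 to each grid point and each $c$. For any designated set $J$ of $t$ rivals, this yields a bounded Borel $g$ with
$$\big|\langle g((r,c),y_J)-v(r,y)+c\,w(y),\,\mu\rangle\big|\le\eta \tag{9}$$
for all messages and all feasible records in that state.

Replace the reference payment by such a $g$ whenever $d>t$, and keep it otherwise. Allocations and observations are unchanged. Condition on the agent's information in each period and apply (9). The expected payoff of any continuation strategy changes by at most $(T+1)\eta$. By Proposition 1, the mechanism is $\delta$-honest when $2(T+1)\eta\le\delta$.

*Part (2).* We may assume $t,d\ge1$. Take $k$, $\nu$ and $\Gamma$ from Lemma 3. The function $\Gamma$ is $C^1$ and nonzero on $(0,1)$, and $\Gamma(1)=\nu(R_t)=0$. So there are intervals arbitrarily close to $1$ on which $\Gamma'$ has a strict sign. Choose one, $[a,b]$, lying on one side. Then $\int_a^bz\,d\Gamma(z)\neq0$.

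If $\bar p$ has order at most $k$, then $\int\langle\bar p(x,\cdot),Q_{t,r}^{\otimes d}\rangle\,\nu(dr)=0$ for every $x$. Apply Lemma 1 to the beliefs (1) and integrate against $\nu$. With $\|\nu\|$ denoting total variation, this gives
$$\Big|\int_a^bz\,d\Gamma(z)\Big|\le3\sqrt\delta\,\|\nu\| .$$
Thus $\delta$ is bounded below, independently of the mechanism. Since there are finitely many states, the claim follows. ∎

### G. Proof of Theorem 2

*Part (1).* In each state with $|I|\ge t+2$, assign to each $i\in I$ a set $J_i$ of $t$ rivals and a counterparty $o(i)\in I\setminus(J_i\cup\{i\})$. We construct payments $p_{i,t}=g_{i,t}+b_{i,t}$ backward in time, with $b_{i,t}$ depending only on the rivals' reports.

Given the period-$(t+1)$ rules, let $B_{i,t}(y)$ be the expectation of $b_{i,t+1}$ when $i$ continues and his honest rivals have current preferences $y$. Put $B_{i,T}=0$. The target for $g_{i,t}$ is
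$$p_t^*((r,c),y)-c\,B_{i,t}(y).$$

If $|I|\le t+1$, let $g_{i,t}$ equal the target and put $b_{i,t}=0$. Otherwise, choose $g_{i,t}(m_i,r_{J_i})$ to approximate the target as in (9), and put
$$b_{i,t}=-\sum_{l:\,o(l)=i}g_{l,t}\big((r_l,\mathbf 1\{r_l>\epsilon_t\}),\,r_{J_l}\big).$$
The mechanism is then balanced in this state. Also, $b_{i,t}$ does not involve $m_i$, because $o(l)\notin J_l\cup\{l\}$.

Fix a feasible record in period $t_0$ and any continuation strategy of $i$. The rivals' preferences and departures do not depend on his messages. So the term $-c\,B_{i,t}$ cancels $b_{i,t+1}$ in expectation, for every $t\ge t_0$.

His expected payoff is therefore within $(T+1)\eta$ of his reference payoff plus $\mathbb E[b_{i,t_0}]$. The last term does not depend on his strategy. Proposition 1 gives $\delta$-honesty when $2(T+1)\eta\le\delta$.

*Part (2).* We test the budget against a product of measures of mass zero. This is a continuous form of Walker's alternating-sum argument [14].

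Let $N=|I|=d+1$, so that $1\le d\le t$. Let $\mathcal E\subset L^1$ consist of the functions whose integral on each side is zero. It is closed and has finite codimension, so $\mathcal D\cap\mathcal E$ is dense in $\mathcal E$.

For $D\in\mathcal E$, put
$$\widehat D(z)=\int_0^zD,\qquad\Lambda(D)=\int_0^1\widehat D(z)^N\,dz .$$
The functional $\Lambda$ is continuous. It is positive when $\widehat D$ is a nonzero, nonnegative smooth bump supported inside one side. Hence we can fix $D\in\mathcal D\cap\mathcal E$ with $\Lambda(D)\ne0$. Let $\nu$ be its measure from Lemma 4.

We have $\langle v(x,\cdot),D^{\otimes d}\rangle=-\int_0^xz\,(\widehat D^d)'(z)\,dz$. Since $\widehat D(1)=0$, Fubini's theorem and integration by parts give
$$\langle v,D^{\otimes N}\rangle=\int_0^1z\,\widehat D\,(\widehat D^d)'\,dz=-\frac dN\,\Lambda(D).$$

Put $e_i(x)=\langle(\bar p_i-v)(x,\cdot),D^{\otimes d}\rangle$. Since $D$ has mass zero, every constant $a$ satisfies
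$$\langle S_t^I-a,D^{\otimes N}\rangle=-d\,\Lambda(D)+\sum_{i\in I}\langle e_i,D\rangle . \tag{10}$$

By Lemmas 1 and 4, the oscillation of $e_i$ on each side is at most $3\sqrt\delta\,\|\nu\|$. As $D\in\mathcal E$, it follows that
$$\|D\|_\infty^N\int|S_t^I-a|\ge d\,|\Lambda(D)|-3N\sqrt\delta\,\|\nu\|\,\|D\|_1 .$$
The right side is positive for small $\delta$ and does not depend on the mechanism. Take the least constants over the finitely many states. ∎

### H. Proof of Theorem 3

We first show that a bounded symmetric $\varphi$ with $\langle\varphi,Q_{t,r}^{\otimes d}\rangle=0$ for all $r\in R_t$ vanishes almost everywhere. By Lemma 4 and continuity, $\langle\varphi,D^{\otimes d}\rangle=0$ for every $D\in L^1$. Polarization, as in [11], gives $\langle\varphi,D_1\otimes\cdots\otimes D_d\rangle=0$ for all $D_1,\dots,D_d\in L^1$. Hence $\varphi=0$ a.e.

Apply this fact to Lemma 1 with $\delta=0$. For $x\le\epsilon_t$, the function $(\bar p-v)(x,\cdot)$ equals $h:=\bar p(0,\cdot)$ a.e. For $x>\epsilon_t$, it equals $h_1:=(\bar p-v)(1,\cdot)$ a.e. This proves the theorem for $t=T$.

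Let $t<T$, write $\epsilon=\epsilon_t$, and take $x>\epsilon$. Under any belief (1), neither of the preferences $\epsilon$ and $x$ gains by sending the other's honest message. Thus
$$\langle(\epsilon-M)^++h,\mu\rangle\ge\langle(\epsilon-M)\mathbf 1\{M<x\}+h_1+W(\epsilon,\cdot),\mu\rangle,$$
$$\langle(x-M)^++h_1+W(x,\cdot),\mu\rangle\ge\langle(x-M)\mathbf 1\{M<\epsilon\}+h,\mu\rangle .$$

The function $W$ is bounded, and it is continuous in $x$ because $f_{t+1}$ is. Letting $x\downarrow\epsilon$ gives $\langle h_1+W(\epsilon,\cdot)-h,\mu\rangle=0$. By anonymity the integrand is symmetric, so it vanishes a.e. ∎

### I. Proof of Proposition 2

Let $F_0(r)=(r^2+r)/2$ and $F_1(z|x)=\int_0^zf_1(y|x)\,dy$. The unnormalized belief
$$q_{1,r}=\int_0^rf_1(\cdot|x)F_0'(x)\,dx$$
extends holomorphically to $|r|<2\pi$, with values in the continuous functions on $[0,1]$.

Put $D=q_{1,-1}$. Its mass is $F_0(-1)=0$. For $0<z<1$, integration by parts gives
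$$\widehat D(z)=\int_{-1}^0\partial_xF_1(z|x)\,F_0(x)\,dx>0,$$
since both factors are negative on $(-1,0)$. Hence $\Lambda(D)>0$, in the notation of Appendix G with $N=n$.

For $a,b\in[0,1]$, let $\varphi=(\bar p_i-v)(b,\cdot)-(\bar p_i-v)(a,\cdot)$. In an honest mechanism, Lemma 1 shows that $r\mapsto\langle\varphi,q_{1,r}^{\otimes d}\rangle$ vanishes on $(0,1]$. It therefore vanishes at $r=-1$. So each $e_i$ is constant, and (10) rules out balance.

If $\bar p_i$ had order less than $d$, then $\langle\bar p_i(x,\cdot),D^{\otimes d}\rangle=0$ for all $x$. This would give $e_i(x)=\int_0^xz\,(\widehat D^d)'\,dz$, which is not constant.

Finally, suppose that payments stay uniformly bounded as $\delta\to0$. The holomorphic functions above are then uniformly bounded on $|r|<2$, and they are at most $3\sqrt\delta$ in absolute value on $(0,1]$. By Montel's theorem and the identity theorem, their values at $-1$ tend to zero, uniformly in $a$ and $b$. Thus the oscillation of each $e_i$ tends to zero. For small $\delta$, (10) again rules out balance. ∎

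### J. Proof of Proposition 3

*Part (1).* The conclusion of Lemma 1 holds conditional on the observed payments. Averaging over them recovers it for the beliefs (1), so the lower bounds persist.

For the constructions, we mask the payments with Laplace noise, as in [15]. Take a mechanism from Appendix F or G, and let $L$ bound the absolute values of its payments, its functions $g$, and their targets. Let $\xi_{i,t}$ be independent centered Laplace variables with scale $\lambda$. Add $\xi_{i,t}-\xi_{i',t}$ to the payment of $i$, where $i'$ is his successor in a cyclic order on $I_t$. If he is alone, add $\xi_{i,t}$.

A shift of size at most $L$ changes the density of this noise by a factor of at most $e^{L/\lambda}$. By Bayes' rule, observing past payments therefore multiplies the density of his belief by a factor between $e^{-2TL/\lambda}$ and $e^{2TL/\lambda}$. Hence (9) holds for the new beliefs with error
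$$\eta+2L\big(e^{2TL/\lambda}-1\big).$$

The rest of each construction's proof is unchanged. The noise has mean zero, and the informed agent of Proposition 1 can simulate any strategy that uses the observed payments. Choose $\eta$ small and then $\lambda$ large.

*Part (2).* Along a winning record, every rival has always lost. So (1) holds with the losers' densities, and Lemmas 3 and 4 apply to them. Lemma 1 holds at $t=T$ because there is no continuation payoff. The proofs of the three statements at $t=T$ use nothing else. ∎
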